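\documentclass[11pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\numberwithin{equation}{section}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cc}{{\mathfrak c}}
\DeclareMathOperator{\Eff}{Eff}
\DeclareMathOperator{\rint}{int}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}

\title[Ill-posed efficient points]{An open set of convex vector optimization problems with ill-posed efficient points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{vector optimization, well-posedness, genericity, renorming, Chebyshev subspace}

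\subjclass[2020]{90C29, 49K40, 46B03, 46B26}

\begin{document}

\begin{abstract}
A theorem of Rocca states that a generic cone-convex vector optimization problem between Banach spaces is well-posed, in the sense of Dentcheva and Helbig, at some efficient point. We show that in general ``some'' cannot be replaced by ``every'', even if genericity is weakened to density. For each Banach space $X$ containing $\ell_\infty/c_0$ isometrically we construct a nonseparable Banach space $Y$ with the following property. For every ordering cone in $Y$ with nonempty interior and a bounded base, there is a nonempty open set of cone-convex problems, each having ill-posed points dense in a nonempty open part of its efficient set. When $X=\ell_\infty/c_0$, a generic problem of this open set is nevertheless well-posed at a dense $G_\delta$ set of the corresponding minimal values. The construction also gives a Hilbert subspace of $\ell_\infty/c_0$ which is not Chebyshev for any equivalent norm.
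\end{abstract}

\maketitle

\section{Introduction}

A scalar minimization problem is well-posed in the sense of Tykhonov when it has one solution and all minimizing sequences converge to it. Convexity and uniqueness do not imply this property in infinite dimensions. On every Banach space, however, it holds for most continuous convex functions in the sense of Baire category (see e.g. \cite{lucchetti}, and \cite{ilr, il} for constrained problems).

A vector problem usually has many efficient points, and the pointwise notions of well-posedness examine them one at a time (see \cite{mmr} for a comparison). We use the notion of Dentcheva and Helbig \cite{dh}, called DH-well-posedness. Stability and generic properties of minimal sets are studied in \cite{lm, zaslavski}, among others. The work closest to ours is that of Rocca \cite{rocca}, where $X$ and $Y$ are arbitrary Banach spaces and $Y$ is ordered by a closed convex pointed cone $C$ with nonempty interior. By \cite[Theorem 4.1]{rocca}, any prescribed efficient point of $f:X\to Y$ becomes DH-well-posed after a small $C$-convex perturbation. By \cite[Theorem 5.3]{rocca}, a generic $C$-convex, $C$-lower semicontinuous function is DH-well-posed at some efficient point. For $Y=\RR$, well-posedness at one solution accounts for the whole solution set. One may therefore ask whether these theorems hold for all efficient points at once.

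Our purpose is to show that they do not. Let $X$ contain $\ell_\infty/c_0$ isometrically; the space of bounded functions on $[0,1]$ is an example. We construct a space $Y$ such that, for every ordering cone with nonempty interior and a bounded base, there is a nonempty open set of $C$-convex problems \emph{all} of which have ill-posed efficient points (Theorem \ref{main}). These points are dense in a nonempty open part of the efficient set. The failure is not cured by asking only for convergent subsequences: each of these objective functions is constant on a noncompact convex set of efficient points, of diameter at least $1/25$. For $X=\ell_\infty/c_0$ we also determine the generic size of the exceptional set in the example. In the part of the efficient frontier under consideration, the ill-posed minimal values are dense and of the first category (Theorem \ref{generic}). Both of our spaces are nonseparable, and we make no claim about cones without a bounded base.

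The geometric background is Bourgain's theorem that $\ell_\infty/c_0$ has no equivalent strictly convex norm \cite{bourgain} (see also \cite{partington}, and \cite{day} for $\ell_\infty(\Gamma)$ with $\Gamma$ uncountable). That theorem is not enough here. It gives no control on the position or the direction of the flat pieces, and scalar convex problems on $\ell_\infty/c_0$ are still generically well-posed. We need flat pieces which consist of solutions. To obtain them we build one Hilbert subspace of $\ell_\infty/c_0$ in which nearest points fail to be unique for every equivalent norm (Corollary \ref{chebyshev}). This strengthens Bourgain's theorem, and we know of no earlier example of a reflexive subspace with this property.

The paper is arranged as follows. Section \ref{preliminaries} fixes the notation. Section \ref{scalar} contains the construction of the subspace and a nonuniqueness result for families of scalar problems. In Section \ref{nondensity} we apply it to vector problems. Section \ref{genericity} describes a generic problem in the resulting open set.

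\section{Preliminaries}\label{preliminaries}

All Banach spaces are real, $B_X$ is the closed unit ball of $X$, $\NN=\{1,2,\dots\}$, and $\cc$ is the cardinality of the continuum. Let $C\subseteq Y$ be a closed convex pointed cone with nonempty interior, and let $C^*$ be the set of functionals in $Y^*$ which are nonnegative on $C$. We write $y\le_C y'$ when $y'-y\in C$. The cone has a \emph{bounded base} if and only if some $\xi\in Y^*$ satisfies $\langle \xi,c\rangle\ge\|c\|$ for all $c\in C$.

For $f:X\to Y$ put $L_f^C(y)=\{x\in X: f(x)\le_C y\}$. A point $\bar x$ is \emph{efficient} for the problem
\begin{equation}\tag{$X,f$}
\min f(x),\quad x\in X,
\end{equation}
if $f=f(\bar x)$ on $L_f^C(f(\bar x))$. In this case $f(\bar x)$ is a \emph{minimal value}. The set of efficient points is $\Eff(X,f)$.

\begin{definition}[\cite{dh}]
Problem $(X,f)$ is \emph{DH-well-posed} (DH-wp) at $\bar x\in\Eff(X,f)$ if
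\[
\inf_{\eta>0}\diam L_f^C(f(\bar x)+\eta c)=0\quad\text{for every } c\in C.
\]
Otherwise we call $\bar x$ an \emph{ill-posed} efficient point.
\end{definition}

It suffices to test one vector $k^0\in\rint C$, since every $c\in C$ is dominated by a positive multiple of $k^0$.

The function $f$ is \emph{$C$-convex} if
\[
f(\lambda x+(1-\lambda)x')\le_C\lambda f(x)+(1-\lambda)f(x')\qquad(x,x'\in X,\ 0\le\lambda\le1),
\]
and \emph{$C$-lower semicontinuous} if all sets $L_f^C(y)$ are closed. As in \cite{rocca}, $\cF$ is the set of functions with both properties, and it carries the following distance for uniform convergence on bounded sets:
\[
d(f,g)=\sum_{i=1}^\infty 2^{-i}\frac{\|f-g\|_i}{1+\|f-g\|_i},
\qquad \|f-g\|_i=\sup_{\|x\|\le i}\|f(x)-g(x)\|,
\]
with $d(f,g)=1$ if some $\|f-g\|_i$ is infinite.

\begin{proposition}\label{scalarization}
A function $f$ belongs to $\cF$ if and only if $\langle\xi,f(\cdot)\rangle$ is convex and continuous for every $\xi\in C^*$. The space $(\cF,d)$ is complete.
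\end{proposition}

\begin{proof}
By separation, $y\in C$ if and only if $\langle\xi,y\rangle\ge0$ for all $\xi\in C^*$. This proves sufficiency, and also convexity of the scalarizations of any $f\in\cF$. For such an $f$ the closed sets $L_f^C(nk^0)$, $n\in\NN$, cover $X$, so one of them has interior points. Each scalarization is thus bounded above on a ball, hence continuous. A Cauchy sequence in $\cF$ converges uniformly on bounded sets, and this convergence preserves convexity and continuity of the scalarizations.
\end{proof}

We use two standard facts repeatedly. The distance to a reflexive subspace is always attained. A sequence in a space $C(K)$, with $K$ compact, is weakly null if and only if it is bounded and tends to zero pointwise. Throughout the paper
\[
\gamma=\frac1{1000},\qquad \varepsilon=3\gamma .
\]

\section{Nonuniqueness for families of scalar convex problems}\label{scalar}

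\subsection{A Hilbert subspace of $\ell_\infty/c_0$}

We shall place in $\ell_\infty/c_0$ one image of a fixed space $C(K)\supseteq\ell_2$ for each node of a tree of height $\omega_1$. Trees are a familiar source of counterexamples in renorming theory, see \cite{haydon}.

Let $K$ be the closed unit ball of $\ell_2$ with the weak topology, and let $E=C(K)$, a separable space. The coordinate functions $v_k(a)=a_k$ form a weakly null sequence in $E$, and their closed span $H$ is isometric to $\ell_2$. Choose $e_i\in E$, $i\in\NN$, of norm one, whose classes form a dense subset of the unit sphere of $E/H$. Choose $e_i^*\in E^*$ vanishing on $H$, with $\|e_i^*\|=\langle e_i^*,e_i\rangle=1$. The operators $P_iu=u-\langle e_i^*,u\rangle e_i$ satisfy
\begin{equation}\label{Pi}
\|P_i\|\le2,\qquad P_ie_i=0,\qquad P_iu=u\quad(u\in H).
\end{equation}

Let $D_n$ be a finite $1/n$-dense subset of the Euclidean unit ball of $\RR^n$, and put
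\[
\Omega=\{(n,a):n\in\NN,\ a\in D_n\},\qquad X_0=\ell_\infty(\Omega)/c_0(\Omega).
\]
The Banach lattice $X_0$ is isometric to $\ell_\infty/c_0$. We use the same symbol for a function and its class, so that $\|x\|=\limsup_n\max_{a\in D_n}|x(n,a)|$.

An \emph{array} is a sequence $M=(M^n)$ of sets $M^n\subseteq\{1,\dots,n\}$ with $|M^n|\to\infty$. Write $M'\subseteq^* M$ if $(M')^n\subseteq M^n$ for all large $n$. Every $\subseteq^*$-decreasing sequence of arrays $M_1,M_2,\dots$ has a lower bound. Indeed, choose $n_1<n_2<\cdots$ such that $M_k^n\subseteq\dots\subseteq M_1^n$ and $|M_k^n|\ge k$ for $n\ge n_k$. Then put $M^n=M_k^n$ for $n_k\le n<n_{k+1}$, and $M^n=\emptyset$ for $n<n_1$.

Arrays can also be split. Fix a partition of $\NN$ into infinite sets $I_0,I_1,\dots$. Let $M[i]^n$ consist of the elements of $M^n$ whose position in the increasing enumeration of $M^n$ belongs to $I_i$. Each $M[i]$ is an array, and for fixed $n$ the sets $M[i]^n$, $i\ge0$, are pairwise disjoint.

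Let $T$ be the set of all sequences of positive integers whose length is a countable ordinal. We write $ti$ for the sequence $t$ followed by $i\in\NN$. Define arrays $M_t$ by transfinite recursion. Put $M_\emptyset^n=\{1,\dots,n\}$ and $M_{ti}=M_t[i]$. If $t$ has limit length, let $M_t$ be a lower bound of the arrays attached to its proper initial segments. Then $M_s\subseteq^*M_t$ whenever $s$ extends $t$. Moreover,
\begin{equation}\label{disjoint}
s\ne t\quad\Longrightarrow\quad M_s[0]^n\cap M_t[0]^n=\emptyset\ \text{ for all large } n.
\end{equation}
In fact, if $s$ extends $ti$, then $M_s\subseteq^*M_t[i]$. If neither sequence extends the other, they extend $ri$ and $rj$ for some $r\in T$ and $i\ne j$.

For $t\in T$ and $\omega=(n,a)\in\Omega$ put
\[
m_t(\omega)=\Big(\sum_{l\in M_t^n}a_l^2\Big)^{1/2}.
\]
Thus $0\le m_s\le m_t\le1$ in $X_0$ when $s$ extends $t$. Let $a^t\in\ell_2$ consist of the numbers $a_l$, $l\in M_t[0]^n$, in increasing order of $l$, followed by zeros. Let $j(t,\omega)$ be the least $j\in\NN$ maximizing $m_{tj}(\omega)$; only finitely many of these numbers are nonzero. Define a linear operator $J_t:E\to X_0$ by
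\[
(J_tu)(\omega)=\|a^t\|\,\big(P_{j(t,\omega)}u\big)\Big(\frac{a^t}{\|a^t\|}\Big),
\]
with value $0$ when $a^t=0$. The special treatment of the successor with the largest mass is the heavy edge device of Sleator and Tarjan \cite{st}. Finally, let
\[
N=\overline{\operatorname{span}}\,\{J_tv_k:t\in T,\ k\in\NN\}\subseteq X_0 .
\]

\begin{lemma}\label{construction}
The space $N$ is a Hilbert space with orthonormal basis $(J_tv_k)_{t,k}$. For all $t\in T$ and $i\in\NN$ we have $\|J_t\|\le2$, $J_t(H)\subseteq N$, and
\begin{equation}\label{room}
|J_te_i|+7m_{ti}\le7m_t .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{Pi}, $\|J_t\|\le2$ and $(J_tv_k)(n,a)=(a^t)_k$. Consider a finite sum $\sum\lambda_{t,k}J_tv_k$. By \eqref{disjoint}, for large $n$ its value at $(n,a)$ is $\sum\lambda_{t,k}a_{l(t,k,n)}$, where the indices $l(t,k,n)$ are distinct. Since $D_n$ is $1/n$-dense in the ball, the norm of the sum in $X_0$ is $(\sum\lambda_{t,k}^2)^{1/2}$. The inclusion $J_t(H)\subseteq N$ is clear.

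We check \eqref{room} at each $\omega$. If $i=j(t,\omega)$, then $(J_te_i)(\omega)=0$ and $m_{ti}(\omega)\le m_t(\omega)$. Otherwise $m_{ti}(\omega)^2\le m_t(\omega)^2/2$ and $|(J_te_i)(\omega)|\le2m_t(\omega)$, and we use $2+7/\sqrt2<7$.
\end{proof}

\subsection{Noncompact solution sets}

From now on $X$ is a Banach space containing $X_0$ isometrically. We put $Z=X/N$, denote by $Q:X\to Z$ the quotient map, and let $U$ and $V$ be the open unit balls of $E$ and $Z$, respectively.

The first lemma finds flat pieces of convex functions on $Z$. Its proof adapts the stabilization argument behind the theorems of Day, Bourgain and Partington \cite{day, bourgain, partington}.

\begin{lemma}\label{flat}
Let $g:10V\to\RR$ be convex and Lipschitz. There are $p\in7B_X$ and $t\in T$ such that $g$ is constant on $Q(p+J_tB_E)$.
\end{lemma}

\begin{proof}
On $X_0\times T$ write $(p',t')\succeq(p,t)$ if $t'$ equals or extends $t$ and
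\[
|p'-p|+7m_{t'}\le7m_t .
\]
This relation is reflexive and transitive. We consider only pairs $(p,t)\succeq(0,\emptyset)$; they satisfy $\|p\|\le7$.

Every increasing sequence $(p_k,t_k)$ has an upper bound. To see this, let $t\in T$ be the union of the $t_k$, and put
\[
a_k=p_k-7(m_{t_k}-m_t),\qquad b_k=p_k+7(m_{t_k}-m_t).
\]
Then $a_k\le a_{k+1}\le b_{k+1}\le b_k$ in $X_0$. By successive truncations, choose representatives for which these inequalities hold everywhere on $\Omega$. The class $p$ of the pointwise supremum of the representatives of the $a_k$ satisfies $a_k\le p\le b_k$ for all $k$. This means that $(p,t)\succeq(p_k,t_k)$.

For a pair $\pi$ let $\sigma(\pi)$ and $\osc(\pi)$ be the supremum and the diameter of the bounded set $\{g(Qp):(p,t)\succeq\pi\}$. Choose $\pi'=(p',t')\succeq\pi$ with $g(Qp')\ge\sigma(\pi)-\osc(\pi)/4$. If $(p'',t'')\succeq\pi'$, then also $(2p'-p'',t'')\succeq\pi'$. Convexity gives
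\[
g(Qp'')\ge2g(Qp')-g(Q(2p'-p''))\ge\sigma(\pi)-\osc(\pi)/2 .
\]
Hence $\osc(\pi')\le\osc(\pi)/2$. Iterating and taking an upper bound, we obtain a pair $(p,t)$ with $\osc(p,t)=0$.

By \eqref{room}, $(p\pm J_te_i,ti)\succeq(p,t)$, so $g(Qp\pm QJ_te_i)=g(Qp)$ for all $i$. Since $QJ_t$ vanishes on $H$, the set $QJ_tB_E$ lies in the closed convex hull of the vectors $\pm QJ_te_i$. Thus $g\le g(Qp)$ on $Q(p+J_tB_E)$. This set is symmetric about $Qp$, so convexity forces equality.
\end{proof}

The second lemma is a quantitative, set-valued form of the Dunford--Pettis property of $C(K)$ \cite{grothendieck}. Quantitative forms for operators can be found in \cite{kks}.

\begin{lemma}\label{dp}
Let $\Gamma\subseteq U\times X$ be a bounded convex set with $\Gamma=-\Gamma$, whose first projection is $U$. Assume that
\[
\|Qx\|\le\varepsilon(\|x\|+2)\quad\text{for all }(u,x)\in\Gamma,
\]
and put $\nu(u)=\inf\{\|x\|:(u,x)\in\Gamma\}$. Then $\limsup_n\nu(u_n)<1/20$ for every weakly null sequence $(u_n)$ in $U$.
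\end{lemma}

\begin{proof}
The function $\nu$ is convex and bounded on $U$. It is therefore continuous and has a subgradient at every point of $U$. Let $m$ be the supremum of $\limsup_n\nu(u_n)$ over all weakly null sequences in $U$. Fix $\delta>0$, and choose such a sequence with $\nu(u_n)>m-\delta$ for all $n$.

For fixed $n$, the functions $u_n(1-|u_k|)\in U$ converge weakly to $u_n$ as $k\to\infty$. By the subgradient inequality we can choose $k(n)\ge n$ so that
\[
a_n=u_n(1-|u_{k(n)}|),\qquad b_n=u_{k(n)}
\]
satisfy $\nu(a_n)>m-\delta$ and $\nu(b_n)>m-\delta$. We have
\[
|a_n|+|b_n|=1-(1-|u_n|)(1-|b_n|),\qquad |a_n|\le|u_n| .
\]
So both sequences $(a_n\pm b_n)$ lie in $U$ and are weakly null. For some $n$ there are therefore $x_\pm$ with $(a_n\pm b_n,x_\pm)\in\Gamma$ and $\|x_\pm\|<m+\delta$. By convexity and symmetry,
\[
\Big(a_n,\frac{x_++x_-}2\Big)\in\Gamma,\qquad\Big(b_n,\frac{x_+-x_-}2\Big)\in\Gamma .
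\]
Hence both vectors $(x_+\pm x_-)/2$ have norm greater than $m-\delta$.

Put $\beta=\varepsilon(m+\delta+2)$, and take $w_\pm\in N$ with $\|x_\pm-w_\pm\|\le\beta$. By the parallelogram law, one of the vectors $(w_+\pm w_-)/2$ has norm at most $(m+\delta+\beta)/\sqrt2$. Thus
\[
m-\delta-\beta\le\frac{m+\delta+\beta}{\sqrt2}.
\]
Letting $\delta\to0$, we get $m\le(3+2\sqrt2)\varepsilon(m+2)\le0.018(m+2)$, and so $m<1/20$.
\end{proof}

In the next result one should think of $\varphi(z)$ and $S(z)$ as the value and the solution set of a scalar problem depending on the parameter $z$.

\begin{proposition}\label{nonunique}
Let $\varphi:V\to\RR$ be convex and Lipschitz. Let $S(z)$, $z\in V$, be nonempty subsets of $X$ with bounded union. Assume that
\begin{itemize}
\item[(a)] the set $\{(z,x):z\in\Phi,\ x\in S(z)\}$ is convex whenever $\Phi\subseteq V$ is a convex set on which $\varphi$ is constant;
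\item[(b)] $\|z-z'-Q(x-x')\|\le\varepsilon\|x-x'\|$ whenever $x\in S(z)$ and $x'\in S(z')$.
\end{itemize}
Then every open ball of radius $\rho>0$ contained in $V$ contains a point $\bar z$ such that $S(\bar z)$ is not compact and $\diam S(\bar z)\ge\rho/25$.
\end{proposition}

\begin{proof}
Let $z_0$ be the centre of the ball, and put $r=\rho/10$. Apply Lemma \ref{flat} to $g(z)=\varphi(z_0+rz)$, and set $\bar z=z_0+rQp$ and $J=J_t$. Then $\varphi$ is constant on $\bar z+rQJB_E$, a subset of the given ball. By (a), the bounded set
\[
\Delta=\{(u,x):u\in U,\ x\in S(\bar z+rQJu)\}
\]
is convex. Consequently
\[
\Gamma=\Big\{\Big(\frac{u-u'}2,\ \frac{J(u-u')}2-\frac{x-x'}{2r}\Big):(u,x),(u',x')\in\Delta\Big\}
\]
is bounded, convex and symmetric. Taking $u'=-u$ shows that its first projection is $U$. If $(w,q)\in\Gamma$ is written as above, (b) gives
\[
\|Qq\|\le\frac{\varepsilon\|x-x'\|}{2r}=\varepsilon\|Jw-q\|\le\varepsilon(\|q\|+2).
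\]
By Lemma \ref{dp}, for all large $k$ there is $q_k$ with $(v_k/2,q_k)\in\Gamma$ and $\|q_k\|<1/20$.

Let $(u,x),(u',x')\in\Delta$ represent this element of $\Gamma$. Then $u-u'=v_k$, so $QJu=QJu'$ and $(u,x')\in\Delta$. Choose $x''$ with $(-u,x'')\in\Delta$. By convexity of $\Delta$, both $(x+x'')/2$ and $(x'+x'')/2$ belong to $S(\bar z)$. Hence
\[
r\Big(\frac{Jv_k}2-q_k\Big)=\frac{x-x'}2\in S(\bar z)-S(\bar z).
\]
The vectors $Jv_k$ are orthonormal. So the displayed vectors have norm at least $9r/20>\rho/25$, and their mutual distances exceed $r/2$. Both conclusions follow.
\end{proof}

Recall that a subspace is \emph{Chebyshev} if every point of the space has exactly one nearest point in it.

\begin{corollary}\label{chebyshev}
For every equivalent norm on $X$, the points whose set of nearest points in $N$ is not compact are dense in $X$. In particular, $N$ is not Chebyshev for any equivalent norm.
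\end{corollary}

\begin{proof}
Let $\|\cdot\|'$ be the norm, $\varphi$ its quotient norm, and
\[
S(z)=\{x\in X:Qx=z,\ \|x\|'\le\varphi(z)\}.
\]
These sets are nonempty because $N$ is reflexive, and for $z\in V$ they satisfy the assumptions of Proposition \ref{nonunique}. By homogeneity, $S(z)$ is noncompact for a dense set of $z\in Z$. The set of nearest points to $x$ is $x-S(Qx)$, and $Q$ is an open map.
\end{proof}

\section{Non-density of everywhere DH-well-posed functions}\label{nondensity}

In this section we construct the open set of vector problems. Let
\[
Y=\RR\times Z,\qquad\|(a,z)\|=|a|+\|z\|,\qquad k^0=(1,0),
\]
and let $C\subseteq Y$ be any closed convex cone with nonempty interior and a bounded base. We may assume that, for some $b\ge1$,
\begin{equation}\label{cone}
\{(a,z):a\ge b\|z\|\}\subseteq C\subseteq\{(a,z):a\ge\|z\|\}.
\end{equation}
Indeed, take $\xi\in Y^*$ with $\langle\xi,c\rangle\ge\|c\|$ on $C$, and $k\in\rint C$ with $\langle\xi,k\rangle=1$. All closed hyperplanes of $Y$ are isomorphic, so there is an isomorphism $I$ of $\ker\xi$ onto $Z$. Scale it so that $\|I\|(1+\|k\|)\le1$. The automorphism
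\[
\Lambda y=\big(\langle\xi,y\rangle,\ I(y-\langle\xi,y\rangle k)\big)
\]
maps $C$ into the right-hand cone in \eqref{cone}, and maps $k$ to $k^0$. Hence $\Lambda C$ satisfies \eqref{cone}. The map $f\mapsto\Lambda\circ f$ is a homeomorphism between the corresponding spaces $\cF$, and it preserves efficient points and DH-well-posedness.

Assuming \eqref{cone}, define
\[
f_0(x)=(\gamma\|x\|,Qx),\qquad
\cO=\{f\in\cF:\|f-f_0\|_{12}<\gamma\},\qquad W=\RR\times V .
\]
The set $\cO$ is open in $\cF$ and contains $f_0$. For a general cone, $\cO$ and $W$ are the inverse images of these sets under $\Lambda$.

For $f=(h,F)\in\cO$, $z\in V$ and $\eta\ge0$, put
\begin{gather*}
\psi_f(x,z)=h(x)+\|F(x)-z\|,\qquad\varphi_f(z)=\inf_{x\in X}\psi_f(x,z),\\
S_f(z,\eta)=\{x\in X:\psi_f(x,z)\le\varphi_f(z)+\eta\},\qquad S_f(z)=S_f(z,0).
\end{gather*}
We omit the index when $f$ is fixed. By \eqref{cone} and Proposition \ref{scalarization},
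\begin{equation}\label{control}
h+\langle z^*,F(\cdot)\rangle\ \text{ is convex and continuous for all } z^*\in B_{Z^*}.
\end{equation}
Therefore $\psi$ is jointly convex and lower semicontinuous. In the language of Vesel\'y and Zaj\'{\i}\v{c}ek \cite{vz}, $F$ is delta-convex with control function $h$. This makes $F-Q$ small in the Lipschitz sense, and then $\psi$ is an exact penalty function for the constraint $F(x)=z$.

\begin{lemma}\label{estimates}
Let $f=(h,F)\in\cO$ and $G=F-Q$.
\begin{itemize}
\item[1.] For all $x,x'\in6B_X$,
\[
|h(x)-h(x')|+\|G(x)-G(x')\|\le\varepsilon\|x-x'\| .
\]
\item[2.] The function $\varphi$ is finite, convex and $1$-Lipschitz on $V$.
\item[3.] If $z\in V$, $0\le\eta\le\gamma$ and $x\in S(z,\eta)$, then $\|x\|\le5$ and $\|F(x)-z\|\le2\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
For $z^*\in B_{Z^*}$ the function $h+\langle z^*,G(\cdot)\rangle$ is convex by \eqref{control}, and on $12B_X$ its values lie in $[-\gamma,13\gamma]$. It is thus Lipschitz on $6B_X$ with constant $14\gamma/6<\varepsilon$. Taking the supremum over $z^*$ proves 1.

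Fix $z\in V$. On $12B_X$ we have
\[
\big|\psi(x,z)-\gamma\|x\|-\|Qx-z\|\big|\le\gamma .
\]
Choose $x_0$ with $Qx_0=z$ and $\|x_0\|<1$. Then $\psi(x_0,z)\le2\gamma$. On the other hand $\psi(x,z)\ge4\gamma$ for $\|x\|=5$, and by convexity also for $\|x\|\ge5$. Hence $-\gamma\le\varphi(z)\le2\gamma$ and $S(z,\gamma)\subseteq5B_X$. Assertion 2 follows, because $\psi$ is jointly convex and is $1$-Lipschitz in $z$.

Let $x$ be as in 3, and put $s=\|F(x)-z\|$. Then $s=\psi(x,z)-h(x)\le4\gamma<1$. Choose $w$ with $Qw=z-F(x)$ and $\|w\|=s$. We have $x+w\in6B_X$ and $F(x+w)-z=G(x+w)-G(x)$. By 1,
\[
\varphi(z)\le\psi(x+w,z)\le h(x)+\varepsilon s\le\varphi(z)+\eta-(1-\varepsilon)s .
\]
Thus $s\le2\eta$.
\end{proof}

In a nonreflexive space a perturbation might remove ill-posed solutions simply by making an infimum unattained. The next lemma uses the reflexivity of $N$ to exclude this.

\begin{lemma}\label{existence}
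For all $f\in\cO$ and $z\in V$, the set $S(z)$ is nonempty.
\end{lemma}

\begin{proof}
Call a closed ball \emph{good} if it meets $S(z,\eta)$ for every $\eta>0$. The ball $5B_X$ is good. We claim that if $a+\rho B_X$ is good and $\rho>0$, then some ball $a'+(\rho/2)B_X$ with $\|a-a'\|\le2\rho$ is good.

Take positive $\eta_n\downarrow0$ with $\eta_1\le\min\{\gamma,\rho/40\}$, and points $x_n\in S(z,\eta_n)\cap(a+\rho B_X)$. Since $Q=F-G$, Lemma \ref{estimates} gives
\[
\|Q(x_n-x_1)\|\le4\eta_1+2\varepsilon\rho<\rho/4 .
\]
Choose $w_n\in N$ with $\|x_n-x_1-w_n\|\le\rho/4$. This bounded sequence has a weak cluster point $w\in N$. Put $a'=x_1+w$. By Mazur's theorem, for each $n$ some convex combination of the $w_k$, $k\ge n$, lies within $\rho/4$ of $w$. The same combination of the $x_k$ belongs to $S(z,\eta_n)\cap(a+\rho B_X)$ and lies within $\rho/2$ of $a'$. This proves the claim.

By iteration we obtain good balls whose radii tend to zero and whose centres converge. The limit belongs to each of the closed sets $S(z,\eta)$, $\eta>0$, hence to $S(z)$.
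\end{proof}

For $f\in\cO$ let
\[
\cE(f)=\{x\in\Eff(X,f):f(x)\in W\}.
\]

\begin{lemma}\label{efficient}
Let $f\in\cO$. Then $\cE(f)=\bigcup_{z\in V}S(z)$, and this set is relatively open in $\Eff(X,f)$. For $z\in V$ we have $S(z)=f^{-1}(\varphi(z),z)$. Problem $(X,f)$ is DH-wp at a point of $S(z)$ if and only if $\inf_{\eta>0}\diam S(z,\eta)=0$.
\end{lemma}

\begin{proof}
Put $y=(\varphi(z),z)$. For $0\le\eta\le\gamma$ we have
\begin{equation}\label{levels}
L_f^C(y+\eta k^0)\subseteq S(z,\eta)\subseteq L_f^C\big(y+(1+2b)\eta k^0\big).
\end{equation}
The first inclusion follows from the right-hand inclusion in \eqref{cone}. The second follows from the left-hand one, because $h(x)\le\varphi(z)+\eta$ and $\|F(x)-z\|\le2\eta$ on $S(z,\eta)$. By Lemma \ref{estimates}, $f=y$ on $S(z)$. Taking $\eta=0$ in \eqref{levels}, we get $L_f^C(y)=S(z)=f^{-1}(y)$. So the points of $S(z)$ are efficient, and \eqref{levels} gives the criterion for well-posedness.

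Conversely, let $x\in\cE(f)$ and $z=F(x)$. Then $h(x)=\psi(x,z)\ge\varphi(z)$, so $(\varphi(z),z)\le_Cf(x)$. By Lemma \ref{existence}, $(\varphi(z),z)$ is a value of $f$. Efficiency gives $f(x)=(\varphi(z),z)$, that is, $x\in S(z)$. Finally, $\cE(f)\subseteq5B_X$ and $f$ is Lipschitz on $6B_X$, so $\cE(f)$ is relatively open in $\Eff(X,f)$.
\end{proof}

In particular $f(\cE(f))$ is the graph of $\varphi$, and $z\mapsto(\varphi(z),z)$ is a homeomorphism of $V$ onto it. We can now prove the main result.

\begin{theorem}\label{main}
Let $X$ be a Banach space containing $\ell_\infty/c_0$ isometrically, and let $Y=\RR\times(X/N)$. Let $C\subseteq Y$ be any closed convex cone with nonempty interior and a bounded base. For every $f$ in the nonempty open set $\cO\subseteq\cF$, the set $\cE(f)$ is a nonempty relatively open subset of $\Eff(X,f)$, and the following hold.
\begin{itemize}
\item[1.] There is $y\in f(\cE(f))$ such that $f^{-1}(y)$ is a noncompact convex set of efficient points with diameter at least $1/25$.
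\item[2.] The minimal values $y\in f(\cE(f))$ for which $f^{-1}(y)$ is not compact are dense in $f(\cE(f))$.
\item[3.] The points of $\cE(f)$ at which problem $(X,f)$ is not DH-wp are dense in $\cE(f)$.
\end{itemize}
\end{theorem}

\begin{proof}
The first statement is contained in Lemmas \ref{existence} and \ref{efficient}. We apply Proposition \ref{nonunique} to $\varphi$ and $S$. The function $\varphi$ is convex and Lipschitz, and the sets $S(z)$ are nonempty convex subsets of $5B_X$. If $\varphi$ has the constant value $c$ on a convex set $\Phi\subseteq V$, then
\[
\{(z,x):z\in\Phi,\ x\in S(z)\}=\{(z,x):z\in\Phi,\ \psi(x,z)\le c\},
\]
and this set is convex. So (a) holds. For $x\in S(z)$ and $x'\in S(z')$ we have $z-z'-Q(x-x')=G(x)-G(x')$, so (b) follows from Lemma \ref{estimates}. In view of Lemma \ref{efficient}, the proposition applied to the ball $V$ gives 1. Applied to all open balls in $V$, it gives 2.

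To prove 3, it is enough to approximate a point $\bar x\in S(\bar z)$ at which the problem is DH-wp. Choose $z_n\to\bar z$ with $S(z_n)$ noncompact, and $x_n\in S(z_n)$. Each $x_n$ is ill-posed, since $S(z_n)$ is not a singleton. Both $x_n$ and $\bar x$ belong to $S(\bar z,2\|z_n-\bar z\|)$. The diameters of these sets tend to zero by Lemma \ref{efficient}, so $x_n\to\bar x$.
\end{proof}

\begin{corollary}
For $X$, $Y$ and $C$ as in Theorem \ref{main}, the functions $f\in\cF$ for which problem $(X,f)$ is DH-wp at every efficient point are not dense in $\cF$. The same is true of the larger set of functions for which $f^{-1}(y)$ is compact for every minimal value $y$.
\end{corollary}

\begin{proof}
Neither set meets $\cO$.
\end{proof}

\section{Genericity of DH-well-posedness at most minimal values}\label{genericity}

In this section $X=\ell_\infty/c_0$. We show that the dense set in assertion 2 of Theorem \ref{main} is of the first category for a generic $f\in\cO$. This requires a perturbation which acts at $\cc$ points simultaneously. We separate these points by means of an operator into a Hilbert space. The operator goes back to Rosenthal \cite{rosenthal}, and a similar use of it to adjust a dense set is made in \cite{dj}.

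\begin{lemma}\label{nets}
There are a linear operator $A$ from $Z$ into a Hilbert space, with $\|A\|\le1/2$, and sets $R_n\subseteq V$, $n\ge2$, with the following properties. Every point of $V$ is within $2/n$ of a point of $R_n$, and $\|Az-Az'\|\ge1/(3n)$ for distinct $z,z'\in R_n$.
\end{lemma}

\begin{proof}
Identify $X$ with $C(\beta\NN\setminus\NN)$. By the Fichtenholz--Kantorovich theorem there is a family of $\cc$ subsets of $\NN$ which is independent modulo finite sets. It gives a continuous map of $\beta\NN\setminus\NN$ onto $\{-1,1\}^{\cc}$. Lift the product of the uniform measures to a Radon probability $\mu$ on $\beta\NN\setminus\NN$. The coordinates of the map are $\cc$ functions $r_\lambda\in B_X$ which are orthonormal in $L_2(\mu)$.

Let $\iota:X\to L_2(\mu)$ be the natural map. By dominated convergence it takes weakly null sequences to norm null sequences. It is therefore compact on the reflexive space $N$, and $\iota(N)$ is separable. After discarding countably many $r_\lambda$, we may assume that all of them are orthogonal to $\iota(N)$. Let $P$ be the orthogonal projection onto $\iota(N)^\perp$, and define $A(Qx)=\frac12P\iota x$. Then $\|A\|\le1/2$, and the vectors $AQr_\lambda$ have mutual distances $1/\sqrt2$.

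Fix $n\ge2$, and enumerate $(1-1/n)V$ as $\{d_\alpha:\alpha<\cc\}$. We choose $z_\alpha$ by transfinite recursion among the points $d_\alpha+Qr_\lambda/n\in V$. The images of these $\cc$ candidates under $A$ have mutual distances greater than $2/(3n)$. So for each $\alpha'<\alpha$ at most one image is closer than $1/(3n)$ to $Az_{\alpha'}$. Fewer than $\cc$ candidates are excluded in this way, and we take a remaining one. The set $R_n=\{z_\alpha:\alpha<\cc\}$ has the required properties.
\end{proof}

\begin{theorem}\label{generic}
Let $X=\ell_\infty/c_0$, and let $Y$, $C$ and $\cO$ be as in Theorem \ref{main}. There is a dense $G_\delta$ subset $\cG$ of $\cO$ such that, for every $f\in\cG$, the set
\[
\{f(x):x\in\cE(f),\ \text{problem $(X,f)$ is DH-wp at } x\}
\]
is a dense $G_\delta$ subset of $f(\cE(f))$ with dense complement.
\end{theorem}

\begin{proof}
We may assume \eqref{cone}. For $n\ge2$ let
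\[
\cG_n=\Big\{f\in\cO:\ \sup_{z\in R_n}\diam S_f(z,\eta)<\frac1n\ \text{ for some }\eta\in(0,\gamma]\Big\}.
\]
Suppose that $f,g\in\cO$, $0<\eta\le\gamma$ and $\|f-g\|_{12}<\eta/4$. Then $|\psi_f-\psi_g|\le\eta/4$ on $5B_X\times V$. By Lemma \ref{estimates}, it follows that $S_g(z,\eta/2)\subseteq S_f(z,\eta)$ for all $z\in V$. Hence $\cG_n$ is open.

To prove that $\cG_n$ is dense in $\cO$, fix $f=(h,F)\in\cO$. Write $R_n=\{z_\alpha:\alpha<\cc\}$ without repetitions, and choose $x_\alpha\in S_f(z_\alpha)$. The functions
\[
l_\alpha(z)=2\langle Az_\alpha,Az\rangle-\|Az_\alpha\|^2=\|Az\|^2-\|Az-Az_\alpha\|^2
\]
are affine and $1$-Lipschitz on $Z$. Put $\theta=1/(90n^2)$ and
\[
q(x)=\sup_{\alpha<\cc}\big\{h(x)+l_\alpha(F(x))+\theta\|x-x_\alpha\|\big\},\qquad x\in6B_X .
\]
By \eqref{control} and Lemma \ref{estimates}, $q$ is finite, convex and Lipschitz. Extend it to a convex Lipschitz function on $X$, by infimal convolution with a large multiple of the norm. For $\alpha'\ne\alpha$ we have
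\[
l_{\alpha'}(z_\alpha)\le l_\alpha(z_\alpha)-\frac1{9n^2},\qquad
\theta\|x_\alpha-x_{\alpha'}\|\le10\theta=\frac1{9n^2}.
\]
Therefore $q(x_\alpha)=\varphi_f(z_\alpha)+l_\alpha(z_\alpha)$.

The functions $g=f+\tau qk^0$, $\tau>0$, belong to $\cF$ and tend to $f$ as $\tau\downarrow0$. Take any $\tau\in(0,1)$ for which $g\in\cO$, and let $x\in S_g(z_\alpha,\eta)$ with $0<\eta\le\gamma$. Lemma \ref{estimates}, applied to $g$, gives $\|x\|\le5$ and $\|F(x)-z_\alpha\|\le2\eta$. Thus
\begin{align*}
q(x)&\ge\psi_f(x,z_\alpha)-2\|F(x)-z_\alpha\|+l_\alpha(z_\alpha)+\theta\|x-x_\alpha\|\\
&\ge q(x_\alpha)-4\eta+\theta\|x-x_\alpha\| .
\end{align*}
Since $\psi_g=\psi_f+\tau q$ and $x_\alpha$ minimizes $\psi_f(\cdot,z_\alpha)$, we obtain
\[
\eta\ge\psi_g(x,z_\alpha)-\psi_g(x_\alpha,z_\alpha)\ge\tau\big(\theta\|x-x_\alpha\|-4\eta\big).
\]
So $\|x-x_\alpha\|\le5\eta/(\tau\theta)$. This bound does not depend on $\alpha$, and a small $\eta$ shows that $g\in\cG_n$.

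By Proposition \ref{scalarization} and Baire's theorem, $\cG=\bigcap_{n\ge2}\cG_n$ is a dense $G_\delta$ subset of $\cO$. For $f\in\cG$ and $k\ge2$ put
\[
V_k=\{z\in V:\diam S_f(z,\eta)<1/k\ \text{ for some }\eta>0\}.
\]
This set is open, because $S_f(z',\eta/2)\subseteq S_f(z,\eta)$ when $\|z-z'\|\le\eta/4$. It is dense in $V$, because it contains $R_n$ for all $n\ge k$. Thus $\bigcap_kV_k$ is a dense $G_\delta$ subset of $V$. By Lemma \ref{efficient}, its image under the homeomorphism $z\mapsto(\varphi_f(z),z)$ is the set in the statement. The complement is dense by Theorem \ref{main}.
\end{proof}

\end{document}
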